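\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfl}{\mathbf{l}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\tk}{\mathcal{T}_k}
\newcommand{\oP}{\overline{P}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uno}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Modular decompositions of probability signatures]{On exact and approximate modular decompositions of probability signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

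\begin{document}

\begin{abstract}
Marichal, Mathonet, and Spizzichino expressed the probability signature of a semicoherent system with $n$ components and $r$ disjoint modules through the probability signatures of the modules. Their formula requires a factorization property of the lifetime distribution, which may fail even for independent exponential lifetimes.

We extend the formula to every distribution without ties by describing each module through its reliabilities under a fixed list of state distributions. We first find the shortest list that gives an exact formula; it can be exponentially long. We then show that, for fixed $r$, a list of length $O(\kappa\,\eps^{-2}\log^{2r}(2/\eps))$ gives a prescribed coordinate of the tail signature to within $\eps$, for all structures at once. Here $\kappa$ measures the dependence between the failure orders inside the modules, and it equals $1$ for independent modules. This length does not otherwise depend on $n$, and for two modules it is optimal in the worst case, up to the logarithmic factor, among formulas of this type. A version of the result reduces to the earlier formula, with no error, under the factorization property. For independent modules we also obtain a length polynomial in $r$ and $1/\eps$.
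\end{abstract}

\maketitle

\section{Introduction}

Let $S=(C,\phi,F)$ be a system with set of components $C=[n]=\{1,\ldots,n\}$, structure function $\phi\colon 2^C\to\{0,1\}$, and component lifetimes $T_1,\ldots,T_n$ with joint c.d.f.\ $F$. As usual, subsets are identified with Boolean vectors. All the structures in this paper are \emph{semicoherent}: they are nondecreasing, with value $0$ on the empty set and $1$ on the full set. All the distributions have \emph{no ties}: $\Pr(T_i=T_j)=0$ for $i\ne j$.

Denote by $T_S$ the lifetime of the system and by $T_{k:n}$ the time of the $k$-th component failure. The numbers $p_k=\Pr(T_S=T_{k:n})$ form the \emph{probability signature}, and the sums $\oP_k=\sum_{i>k}p_i$, $0\le k\le n$, form the \emph{tail probability signature}. Samaniego \cite{Sam85} introduced the signature for continuous i.i.d.\ lifetimes, where it depends on $\phi$ alone and is called \emph{structural}. In general, let $W_k$ be the random set of the $k$ longest-lived components and let $q(A)=\Pr(W_{|A|}=A)$ be the \emph{relative quality function}. Extending a formula of Boland \cite{Bol01}, Marichal and Mathonet \cite{MarMat11} proved that
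\begin{equation}\label{eq:tail}
\oP_{n-k}~=~\E\,\phi(W_k)~=~\sum_{|A|=k}q(A)\,\phi(A).
\end{equation}

Large systems are usually assembled from modules. Fix a partition $\mathcal{C}=\{C_1,\ldots,C_r\}$ of $C$, with $r\ge 2$ and $n_j=|C_j|$, and suppose that
\begin{equation}\label{eq:mod}
\phi(A)~=~\psi\big(\chi_1(A\cap C_1),\ldots,\chi_r(A\cap C_r)\big)
\end{equation}
for some module structures $\chi_j$ and some organizing structure $\psi$. One would like to obtain the signature of the system from a short summary of each module.

For the structural signature this was done for series, parallel, and recurrent connections in \cite{DaZheHu12,GerShpSpi11}, and for every $\psi$ by Marichal, Mathonet, and Spizzichino \cite{MMS}. The main theorem of \cite{MMS} also covers probability signatures. To state it, let $q^{C_j}$ and $\oP^j_k$ be the relative quality function and the tail signature of module $j$, and let
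$$
\hpsi(z_1,\ldots,z_r)~=~\sum_{B\subseteq[r]}\psi(B)\prod_{j\in B}z_j\prod_{j\notin B}(1-z_j)
$$
be the multilinear extension of $\psi$. Let $\tk$ be the set of integer vectors $\bfa$ with $0\le a_j\le n_j$ and $\sum_ja_j=k$. For $\bfa\in\tk$ put $c(\bfa)=\Pr(|W_k\cap C_j|=a_j\text{ for all }j)$, and define
$$
q^\circ(A)~=~c(|A\cap C_1|,\ldots,|A\cap C_r|)\prod_{j=1}^rq^{C_j}(A\cap C_j).
$$
The function $q$ is called \emph{$\mathcal{C}$-decomposable} if $q=q^\circ$. By \cite[Theorems 9 and 12, Proposition 10]{MMS}, the formula
\begin{equation}\label{eq:MMS}
\oP_{n-k}~=~\sum_{\bfa\in\tk}c(\bfa)\,\hpsi\big(\oP^1_{n_1-a_1},\ldots,\oP^r_{n_r-a_r}\big),\qquad 0\le k\le n,
\end{equation}
holds for all $\chi_1,\ldots,\chi_r,\psi$ exactly when $q$ is $\mathcal{C}$-decomposable. The i.i.d.\ case is the formula for structural signatures \cite[Theorem 2]{MMS}.

Other modular formulas for structural signatures are given in \cite{DaXiaHu14,MarMat13}, and multi-state versions in \cite{YiBalLi22}. The survival signature \cite{CooCoo12} allows several types of components, exchangeable within each type. Marichal \cite[Theorem 15]{Mar14} factorized the subsignature of a module with dependent lifetimes, again under a factorization hypothesis. We know of no earlier result that removes the hypothesis of \eqref{eq:MMS} and keeps the summaries short. Yet this hypothesis fails for generic independent exponential lifetimes as soon as $2\le n_j<n/2$ for some $j$ (Proposition~\ref{prop:exp}).

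Each argument $\oP^j_{n_j-a}$ in \eqref{eq:MMS} is the reliability of module $j$ when its set of working components is drawn from a distribution that does not depend on $\chi_j$. We keep the shape of \eqref{eq:MMS} and allow other such distributions. Their number is called the \emph{length} of the summary. We improve the theorem of \cite{MMS} in three steps.

\begin{enumerate}
\item[1.] For every $F$ we determine the least lengths for which an exact formula exists (Theorem~\ref{thm:exact}). They equal $n_j+1$ in the decomposable case, but can reach $2^{n_j}$ for independent lifetimes.

\item[2.] Our main result (Theorem~\ref{thm:main}) concerns an additive error $\eps$. For every $F$ and fixed $r$, each coordinate of the tail signature has a formula of length $O(\kappa\,\eps^{-2}\log^{2r}(2/\eps))$. The constant $\kappa$ equals $1$ whenever the failure orders inside the modules are independent, however these orders are interleaved. In that case, for fixed $r$ and $\eps$, the whole tail signature needs only $O(n)$ numbers from each module. The formula can be written as \eqref{eq:MMS} plus a correction, with an error bound that vanishes when $q$ is $\mathcal{C}$-decomposable. For independent modules, length $O(r^{13}\eps^{-8})$ per coordinate suffices for all $r$ (Theorem~\ref{thm:indep}).

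\item[3.] We prove lower bounds for formulas of this shape (Theorem~\ref{thm:lower}). For small $\eps$ and large enough $n$, two modules may require a length of order $\kappa/\eps^2$ for one coordinate, and of order $n/\eps^2$ for all coordinates when $\kappa=1$. Exponential growth in $r$ cannot be avoided under the sole assumption $\kappa=1$.
\end{enumerate}

The first step is taken in Section 2 and the other two in Section 3. Section 4 contains applications and discusses the constant $\kappa$, and Section 5 concludes.

\section{Exact modular decomposition of the probability signature}

A \emph{state distribution} on $C_j$ is a probability distribution on $2^{C_j}$. Given state distributions $w^j_1,\ldots,w^j_{d_j}$, the \emph{generalized signature} of module $j$ consists of the reliabilities
$$
R^j_l~=~\sum_{A\subseteq C_j}w^j_l(A)\,\chi_j(A),\qquad l\in[d_j].
$$
The tail signature of the module is obtained from the restrictions of $q^{C_j}$ to the sets of each given size. For $\bfl\in\prod_j[d_j]$ we write $\mathbf{R}_{\bfl}=(R^1_{l_1},\ldots,R^r_{l_r})$.

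\begin{definition}\label{de:dec}
A \emph{decomposition at level $k$}, with lengths $d_1,\ldots,d_r$ and error $\eps\ge 0$, consists of state distributions $w^j_l$ $(j\in[r]$, $l\in[d_j])$ and real coefficients $\gamma(\bfl)$ with sum $1$ such that
$$
\Big|\oP_{n-k}-\sum_{\bfl}\gamma(\bfl)\,\hpsi(\mathbf{R}_{\bfl})\Big|~\le~\eps
$$
for all semicoherent $\chi_1,\ldots,\chi_r,\psi$. A \emph{global decomposition} consists of decompositions at all levels $k=0,\ldots,n$ that use the same state distributions.
\end{definition}

The state distributions and the coefficients may depend on $F$ and $\mathcal{C}$, as they do in \eqref{eq:MMS}, but they are fixed before the structures are chosen. Thus \eqref{eq:MMS} is a global decomposition with lengths $n_j+1$ and error $0$.

For $B\subseteq[r]$, put $\chi_j^B=\chi_j$ if $j\in B$ and $\chi_j^B=1-\chi_j$ otherwise. Then \eqref{eq:mod} reads $\phi(A)=\sum_B\psi(B)\prod_j\chi_j^B(A\cap C_j)$, and therefore
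\begin{equation}\label{eq:prod}
\sum_{A\subseteq C}\phi(A)\prod_{j=1}^rw^j_{l_j}(A\cap C_j)~=~\hpsi(\mathbf{R}_{\bfl}).
\end{equation}
This is the computation behind \eqref{eq:MMS}. It shows that, for every $F$, the right-hand side of \eqref{eq:MMS} equals $\sum_{|A|=k}q^\circ(A)\phi(A)$.

For $0\le a\le n_j$, let $Q_{j,a}$ be the matrix with entries $q(A\cup B)$, whose rows are indexed by the $a$-subsets $A$ of $C_j$ and whose columns are indexed by all subsets $B$ of $C\setminus C_j$. Put
$$
\varrho_j~=~\sum_{a=0}^{n_j}\operatorname{rank}Q_{j,a}.
$$
The next proof combines the classical multilinear rank of a tensor (see \cite{DeL00}) with the test systems of \cite[Theorem 12]{MMS}.

\begin{theorem}\label{thm:exact}
For every $F$ without ties, a global decomposition with lengths $d_1,\ldots,d_r$ and error $0$ exists if and only if $d_j\ge\varrho_j$ for all $j$.
\end{theorem}

\begin{proof}
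Let $q_k(A)=q(A)\uno_{\{|A|=k\}}$, regarded as a tensor on $\prod_j2^{C_j}$. Its slices in direction $j$ are the functions $A\mapsto q_k(A\cup B)$ on $2^{C_j}$, where $B\subseteq C\setminus C_j$. As $k$ and $B$ vary, the nonzero slices are the nonzero columns of the matrices $Q_{j,a}$, extended by zero. Hence they span a space of dimension $\varrho_j$. Recall that a tensor belongs to $V_1\otimes\cdots\otimes V_r$ if and only if, for every $j$, its slices in direction $j$ belong to $V_j$.

The slices are nonnegative, so their span has a basis $w^j_1,\ldots,w^j_{\varrho_j}$ made of state distributions. We can then write
\begin{equation}\label{eq:tucker}
q_k(A)~=~\sum_{\bfl}\gamma_k(\bfl)\prod_{j=1}^rw^j_{l_j}(A\cap C_j),\qquad A\subseteq C.
\end{equation}
Summing over $A$ gives $\sum_{\bfl}\gamma_k(\bfl)=1$. By \eqref{eq:tail} and \eqref{eq:prod} we have an exact global decomposition, which can be lengthened by using zero coefficients.

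Conversely, take an exact global decomposition and denote the right-hand side of \eqref{eq:tucker} by $\mu_k(A)$. For nonempty $B\subseteq C$, the structure $\phi(A)=\uno_{\{A\supseteq B\}}$ has the form \eqref{eq:mod}: take $\chi_j(A)=\uno_{\{A\supseteq B\cap C_j\}}$ on the blocks that meet $B$, and let $\psi$ be the product of the corresponding variables. Thus $\sum_{A\supseteq B}(q_k-\mu_k)(A)=0$. This also holds for $B=\varnothing$, because the coefficients sum to $1$. M\"obius inversion gives $q_k=\mu_k$. Hence all the slices in direction $j$ lie in the span of $w^j_1,\ldots,w^j_{d_j}$, and $d_j\ge\varrho_j$.
\end{proof}

If $q$ is $\mathcal{C}$-decomposable, then every $Q_{j,a}$ has rank one and the proof returns \eqref{eq:MMS}. Lengths $n_j+1$ may suffice in other cases as well.

\begin{example}
Let $C_1=\{1,2\}$ and $C_2=\{3\}$, and let the failure orders $123$, $231$, and $312$ each have probability $1/3$. Then $q(A)=1/\binom{3}{|A|}$, so $\varrho_j=n_j+1$. However, $q^{C_1}(\{1\})=1/3$ and $q^{C_1}(\{2\})=2/3$, so $q$ is not $\mathcal{C}$-decomposable.
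\end{example}

\section{Approximate modular decomposition of the probability signature}

Let $\Pi_j$ be the \emph{internal failure order} of module $j$, that is, the list of the components of $C_j$ by increasing lifetime, and let $\Pi=(\Pi_1,\ldots,\Pi_r)$. For an ordering $\pi$, denote by $\pi[a]$ the set of its last $a$ entries. Then
$$
W_k\cap C_j~=~\Pi_j[N_j],\qquad\text{where }N_j=|W_k\cap C_j|.
$$
With the convention $0/0=0$, we define
$$
\kappa~=~\sum_{\pi}\frac{\Pr(\Pi=\pi)^2}{\prod_j\Pr(\Pi_j=\pi_j)}\,,\qquad
\delta_k~=~\max_{|A|=k}\frac{|q(A)-q^\circ(A)|}{q(A)+q^\circ(A)}\,.
$$
The number $\kappa-1$ is the chi-square divergence of the law of $\Pi$ from the product of its marginals. So $\kappa\ge1$, with equality exactly when $\Pi_1,\ldots,\Pi_r$ are independent. Also $0\le\delta_k\le1$, and all the $\delta_k$ vanish exactly when $q$ is $\mathcal{C}$-decomposable.

\begin{theorem}\label{thm:main}
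Let $F$ have no ties, let $0\le k\le n$ and $0<\eps\le1$, and put
$$
d~=~\Big\lfloor\frac{17\,r^2\,\kappa}{\eps^2}\Big(2\log_2\frac{6r}{\eps}\Big)^{2r}\Big\rfloor.
$$
\begin{enumerate}
\item[(i)] There is a decomposition at level $k$ with error $\eps$ and lengths at most $d$. Hence there is a global decomposition with error $\eps$ and lengths at most $(n+1)d$.
\item[(ii)] There are at most $d$ state distributions on each $C_j$, and coefficients $\gamma(\bfl)$ with sum $0$, such that
$$
\Big|\oP_{n-k}-\sum_{\bfa\in\tk}c(\bfa)\,\hpsi\big(\oP^1_{n_1-a_1},\ldots,\oP^r_{n_r-a_r}\big)-\sum_{\bfl}\gamma(\bfl)\,\hpsi(\mathbf{R}_{\bfl})\Big|~\le~\eps\,\delta_k
$$
for all semicoherent $\chi_1,\ldots,\chi_r,\psi$. If $q$ is $\mathcal{C}$-decomposable, then $\delta_k=0$ and one can take $\gamma=0$, which gives \eqref{eq:MMS}.
\end{enumerate}
\end{theorem}

Even when the internal orders are independent, each count $N_j$ may depend on all of them. We shall replace $N_j$ by its conditional quantile given $\Pi_j$. On this scale the state of a module is a step function with at most one jump, whatever its size and structure. Such functions have small Haar coefficients, and this makes a spectral truncation possible.

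We need four lemmas. The first one turns multilinear forms into formulas of the required shape. For a multilinear form $\Lambda(g_1,\ldots,g_r)$ in functions $g_j\colon 2^{C_j}\to\R$, we write
$$
\Lambda[\phi]~=~\sum_{B\subseteq[r]}\psi(B)\,\Lambda(\chi_1^B,\ldots,\chi_r^B).
$$

\begin{lemma}\label{le:form}
Suppose that $\Lambda$ depends on each $g_j$ only through $D$ fixed linear functionals. Then there are $D+1$ state distributions on each $C_j$, and coefficients with sum $\Lambda(1,\ldots,1)$, such that $\Lambda[\phi]=\sum_{\bfl}\gamma(\bfl)\hpsi(\mathbf{R}_{\bfl})$ for all structures.
\end{lemma}

\begin{proof}
Write each functional as $g\mapsto\sum_Av(A)g(A)$, and let $w$ be the uniform state distribution on $C_j$. For small $\eta>0$ the $D$ functions $w+\eta v$ are positive. After normalization they form, together with $w$, a list of state distributions whose span contains every $v$. Hence
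$$
\Lambda(g_1,\ldots,g_r)~=~\sum_{\bfl}\gamma(\bfl)\prod_j\Big(\sum_Aw^j_{l_j}(A)g_j(A)\Big)
$$
for suitable $\gamma$, and both assertions follow.
\end{proof}

The second lemma is a conditional form of the distributional transform \cite{Rus09}.

\begin{lemma}\label{le:quant}
Let $\Pi_j$ be a random ordering of $C_j$ and $N_j$ a random element of $\{0,\ldots,n_j\}$, with any joint law. On an enlarged probability space there is a uniform variable $U_j$ on $[0,1)$, independent of $\Pi_j$, such that $N_j=\nu_j(\Pi_j,U_j)$ a.s., where each $\nu_j(\pi,\cdot)$ is nondecreasing.

For $g\colon2^{C_j}\to\R$ put $f_{j,g}(\pi,u)=g(\pi[\nu_j(\pi,u)])$. Cut $[0,1)$ into $Q$ equal intervals and let $\bar f_{j,g}(\pi,u)$ be the mean of $f_{j,g}(\pi,\cdot)$ over the one containing $u$. If $\chi$ is semicoherent, then $f_{j,\chi}(\pi,\cdot)$ is nondecreasing with values in $\{0,1\}$, and $\xi=\chi(\Pi_j[N_j])-\bar f_{j,\chi}(\Pi_j,U_j)$ satisfies
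$$
\E|\xi|\le\frac1{2Q}\,,\qquad\E\,\xi^2\le\frac1{4Q}\,.
$$
\end{lemma}

\begin{proof}
Take a uniform variable $V_j$ independent of everything else. On the event $(\Pi_j=\pi,\,N_j=a)$ set
$$
U_j~=~\Pr(N_j<a\mid\Pi_j=\pi)+V_j\Pr(N_j=a\mid\Pi_j=\pi).
$$
Given $\Pi_j=\pi$, this variable is uniform, and $N_j$ is recovered from it by the conditional quantile function $\nu_j(\pi,\cdot)$. The sets $\pi[a]$ increase with $a$, so $f_{j,\chi}(\pi,\cdot)$ is nondecreasing. It is therefore constant on all but at most one of the $Q$ intervals. If its mean on that interval is $t$, then the conditional expectations of $|\xi|$ and $\xi^2$ are $2t(1-t)/Q$ and $t(1-t)/Q$.
\end{proof}

Note that $U_j$ does not depend on the structures, that $g\mapsto\bar f_{j,g}$ is linear, and that $\bar f_{j,1}=1$. No independence is claimed between $U_j$ and the variables of the other modules.

The third lemma is the standard spectral truncation that underlies weak regularity for matrices and tensors; see \cite{FriKan99,FKKV05,DeL00}.

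\begin{lemma}\label{le:svd}
Let $\mathcal{H}_1,\ldots,\mathcal{H}_r$ be real Hilbert spaces, and let $\Theta\in\bigotimes_j\mathcal{H}_j$, $e_j\in\mathcal{H}_j$, and an integer $D\ge1$ be given. There are orthogonal projections $\mathsf{P}_j$ on $\mathcal{H}_j$, of rank at most $D$, such that $\mathsf{P}_je_j=e_j$ and
$$
|\langle\Theta,(f-\mathsf{P}_jf)\otimes g\rangle|~\le~D^{-1/2}\,\|\Theta\|\,\|f\|\,\|g\|
$$
for all $f\in\mathcal{H}_j$ and $g\in\bigotimes_{i\ne j}\mathcal{H}_i$.
\end{lemma}

\begin{proof}
View $\Theta$ as a Hilbert--Schmidt operator from $\mathcal{H}_j$ to $\bigotimes_{i\ne j}\mathcal{H}_i$. The squares of its singular values sum to $\|\Theta\|^2$, so the $D$-th largest singular value is at most $D^{-1/2}\|\Theta\|$. Project onto the span of $e_j$ and the first $D-1$ singular vectors.
\end{proof}

The fourth lemma is the key estimate. Its random variables need not come from $F$, while $\kappa$, $\eps$, and $d$ are the numbers in Theorem~\ref{thm:main}.

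\begin{lemma}\label{le:key}
Let $(\Pi_j,N_j)$, $j\in[r]$, be pairs as in Lemma~\ref{le:quant} and let $\theta$ be a bounded random variable, all on the same probability space. Put $W=\bigcup_j\Pi_j[N_j]$ and $\rho(\pi)=\Pr(\Pi=\pi)/\prod_j\Pr(\Pi_j=\pi_j)$. Assume that, for some $\beta\ge0$,
$$
\E\,\theta^2\le4\beta^2\qquad\text{and}\qquad\E\big[\rho(\Pi)\,\theta^2\big]\le4\kappa\beta^2.
$$
Then there are at most $d$ state distributions on each $C_j$, and coefficients with sum $\E\,\theta$, such that for all structures
$$
\Big|\E[\theta\,\phi(W)]-\sum_{\bfl}\gamma(\bfl)\,\hpsi(\mathbf{R}_{\bfl})\Big|~\le~\eps\beta.
$$
\end{lemma}

\begin{proof}
Let $s=\lceil2\log_2(2r/\eps)\rceil$, apply Lemma~\ref{le:quant} with $Q=2^s$, and put
$$
\Lambda_0(g_1,\ldots,g_r)~=~\E\Big[\theta\prod_j\bar f_{j,g_j}(\Pi_j,U_j)\Big].
$$
Then $\Lambda_0[\phi]$ is the expectation of $\theta$ times the value of $\hpsi$ at $(\bar f_{j,\chi_j}(\Pi_j,U_j))_{j\in[r]}$. The partial derivatives of $\hpsi$ lie in $[0,1]$ on the unit cube. By Lemma~\ref{le:quant} and the Cauchy--Schwarz inequality,
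\begin{equation}\label{eq:err1}
\big|\E[\theta\,\phi(W)]-\Lambda_0[\phi]\big|~\le~r\cdot2\beta\cdot2^{-s/2-1}~\le~\eps\beta/2.
\end{equation}

We now expand in the Haar system. Let $\mathcal{I}$ consist of the symbol $0$ and of the dyadic subintervals of $[0,1)$ with lengths $1,\frac12,\ldots,2^{1-s}$. Put $h_0=1$. For an interval $I$, let $h_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Define
$$
\alpha_j(g)(\pi,0)=\int_0^1f_{j,g}(\pi,u)\,du,\qquad
\alpha_j(g)(\pi,I)=\frac1{|I|}\int_0^1f_{j,g}(\pi,u)\,h_I(u)\,du.
$$
We then have
\begin{equation}\label{eq:haar}
\bar f_{j,g}(\pi,u)=\sum_{I\in\mathcal{I}}\alpha_j(g)(\pi,I)\,h_I(u),\qquad\sum_{I\in\mathcal{I}}h_I(u)^2=s+1.
\end{equation}
Let $\omega_j$ be the law of $\Pi_j$, and let $\mathcal{H}_j$ be the space of functions on $\operatorname{supp}(\omega_j)\times\mathcal{I}$ with the norm given by $\|\alpha\|^2=\sum_\pi\omega_j(\pi)\sum_I\alpha(\pi,I)^2$.

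For fixed $\pi$, the function $f_{j,\chi_j}(\pi,\cdot)$ has at most one jump. So at most one interval of each length has a nonzero coefficient, and this coefficient has absolute value at most $1/2$. The same holds for $1-\chi_j$, and the two coefficients of $h_0$ are nonnegative with sum $1$. Hence $\|\alpha_j(\chi_j)\|^2+\|\alpha_j(1-\chi_j)\|^2\le1+s/2$, which gives
\begin{equation}\label{eq:alpha}
\|\alpha_j(\chi_j)\|+\|\alpha_j(1-\chi_j)\|~\le~\sqrt{s+2}.
\end{equation}

Define $\Theta\in\bigotimes_j\mathcal{H}_j$ by
$$
\Theta(\pi,I_1,\ldots,I_r)~=~\frac{\E\big[\theta\,\uno_{\{\Pi=\pi\}}\prod_jh_{I_j}(U_j)\big]}{\prod_j\omega_j(\pi_j)}\,.
$$
By \eqref{eq:haar} we have $\Lambda_0(g_1,\ldots,g_r)=\langle\Theta,\bigotimes_j\alpha_j(g_j)\rangle$. By the Cauchy--Schwarz inequality and \eqref{eq:haar} again,
\begin{equation}\label{eq:Theta}
\begin{split}
\|\Theta\|^2&\le\sum_\pi\rho(\pi)\sum_{I_1,\ldots,I_r}\E\Big[\theta^2\,\uno_{\{\Pi=\pi\}}\prod_jh_{I_j}(U_j)^2\Big]\\
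&=(s+1)^r\,\E\big[\rho(\Pi)\,\theta^2\big]~\le~4\kappa\beta^2(s+1)^r.
\end{split}
\end{equation}

Apply Lemma~\ref{le:svd} with $e_j=\alpha_j(1)$ and $D=\lceil16r^2\kappa(s+2)^{2r}/\eps^2\rceil$, and put
$$
\Lambda(g_1,\ldots,g_r)~=~\Big\langle\Theta,\bigotimes_j\mathsf{P}_j\alpha_j(g_j)\Big\rangle.
$$
Inserting the projections one at a time, we get
$$
|(\Lambda_0-\Lambda)(g_1,\ldots,g_r)|~\le~rD^{-1/2}\|\Theta\|\prod_j\|\alpha_j(g_j)\|.
$$
Take $g_j=\chi_j^B$ and sum over $B\subseteq[r]$. By \eqref{eq:alpha} and \eqref{eq:Theta},
\begin{equation}\label{eq:err2}
|\Lambda_0[\phi]-\Lambda[\phi]|~\le~2r\beta\,(s+2)^r\sqrt{\kappa/D}~\le~\eps\beta/2.
\end{equation}

The form $\Lambda$ was built without reference to the structures. It depends on each $g_j$ through at most $D$ functionals, and $\Lambda(1,\ldots,1)=\Lambda_0(1,\ldots,1)=\E\,\theta$. Since $s+2\le2\log_2(6r/\eps)$, we have $D+1\le d$. The result follows from \eqref{eq:err1}, \eqref{eq:err2}, and Lemma~\ref{le:form}.
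\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Lemma~\ref{le:key} to the internal failure orders, with $N_j=|W_k\cap C_j|$ and $\theta=\beta=1$. Here $W=W_k$ and $\E\,\rho(\Pi)=\kappa$, so \eqref{eq:tail} gives the decomposition at level $k$. Joining the lists for $k=0,\ldots,n$ gives a global one.

For (ii), we use two laws of $(\Pi,N)$, where $N=(N_1,\ldots,N_r)$. The first is the one just considered. Under the second, $\Pi_1,\ldots,\Pi_r$ and the vector $N$ keep their individual laws but are mutually independent. The set $W$ is distributed over the $k$-subsets of $C$ according to $q$ in the first case and to $q^\circ$ in the second. Take the equal mixture of the two laws and put
$$
\theta~=~2\,\frac{q(W)-q^\circ(W)}{q(W)+q^\circ(W)}\,.
$$
Then $\E\,\theta=0$, and $\E[\theta\,\phi(W)]=\sum_{|A|=k}(q-q^\circ)(A)\phi(A)$ is the difference between the two sides of \eqref{eq:MMS}.

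Under the mixture, the law of $\Pi$ is the average of its original law and the product of its marginals. Hence $\E\,\rho(\Pi)=(\kappa+3)/4\le\kappa$. As $|\theta|\le2\delta_k$, Lemma~\ref{le:key} applies with $\beta=\delta_k$. Finally, if $q=q^\circ$, then $\theta=0$ and we may take $\gamma=0$.
\end{proof}

\begin{remark}
If $\kappa=1$, then $\rho=1$ under the mixture as well. The same proof then gives (ii) with $\delta_k$ replaced by the quadratic mean
$$
\bigg(\frac12\sum_{|A|=k}\frac{(q(A)-q^\circ(A))^2}{q(A)+q^\circ(A)}\bigg)^{1/2}~\le~\delta_k.
$$
\end{remark}

The length in Theorem~\ref{thm:main} grows quickly with $r$. We say that the \emph{modules are independent} if the vectors $X_j=(T_i)_{i\in C_j}$, $j\in[r]$, are independent. The dependence inside each module remains arbitrary. In this case the growth can be made polynomial.

\begin{theorem}\label{thm:indep}
There is an absolute constant $c_0$ with the following property. If $F$ has no ties and the modules are independent, then for all $0\le k\le n$ and $0<\eps\le1$ there is a decomposition at level $k$ with error $\eps$ and lengths at most $c_0\,r^{13}\eps^{-8}$.
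\end{theorem}

\begin{proof}
The case $k=n$ is trivial, so let $k<n$. We may assume that each $T_i$ has a continuous distribution on $(0,1)$. Indeed, let $G$ be the average of the marginal c.d.f.'s and replace $T_i$ by $T_i'=G(T_i-)+V_i\,(G(T_i)-G(T_i-))$, with independent uniform variables $V_i$. For a uniformly random index $\iota$, the variable $T'_\iota$ is uniform and $T_\iota=G^{-1}(T'_\iota)$ a.s.\ \cite{Rus09}. So each $T_i'$ is continuous and the failure order is unchanged. The modules remain independent.

Put $L=\lceil9r^3/\eps^2\rceil$ and $Q=\lceil2r/\eps\rceil$. Cut $(0,1]$ into $L$ cells $(t_{l-1},t_l]$, each of which contains $\tau=T_{n-k:n}$ with probability $1/L$. Let $Y_j(t)=\chi_j(\{i\in C_j:T_i>t\})$, so that $\phi(W_k)=\psi(Y_1(\tau),\ldots,Y_r(\tau))$. When $\tau$ lies in cell $l$, put $\bfy=(Y_j(t_{l-1}))_{j\in[r]}$, and let $\bfy^{(j)}$ be obtained from $\bfy$ by changing the $j$-th coordinate to $Y_j(\tau)$. We first bound
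$$
\Delta~=~\phi(W_k)-\psi(\bfy)-\sum_{j=1}^r\big(\psi(\bfy^{(j)})-\psi(\bfy)\big).
$$
Let $J_l$ be the number of modules that fail in cell $l$ and let $m_l=\E J_l$. Then $\sum_lm_l=r$, and $\E[J_l(J_l-1)]\le m_l^2$ by independence. When $\tau$ lies in cell $l$, we have $\Delta=0$ if $J_l\le1$, and $-1\le\Delta\le J_l$ in any case. Hence $|\Delta|\le\min(r,J_l(J_l-1))$ on that event, and
$$
\E|\Delta|~\le~\sum_l\min(r/L,\,m_l^2)~\le~\sum_lm_l\sqrt{r/L}~\le~\eps/3.
$$

So $\oP_{n-k}$ is within $\eps/3$ of $\sum_j\E\,\hpsi(\bfy^{(j)})-(r-1)\,\E\,\hpsi(\bfy)$, a signed sum of $2r-1$ expectations. In $\bfy^{(j)}$, replace $Y_j(\tau)=\chi_j(\Pi_j[N_j])$ by $\bar f_{j,\chi_j}(\Pi_j,U_j)$. By Lemma~\ref{le:quant} the total cost is at most $r/(2Q)\le\eps/3$. Split each expectation according to the cell containing $\tau$, and split the one involving $\bfy^{(j)}$ also according to the interval containing $U_j$. It follows that $\oP_{n-k}$ is within $2\eps/3$ of a sum of at most $2rLQ$ terms,
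\begin{equation}\label{eq:split}
\sum_e\pm\,\E\big[\uno_{E_e}\Phi_e\big],\qquad\Phi_e=\hpsi(\mathsf{A}_{e,1}\chi_1,\ldots,\mathsf{A}_{e,r}\chi_r).
\end{equation}
Here the events $E_e$ form $2r-1$ partitions of the sample space, each with at most $LQ$ parts. The map $\mathsf{A}_{e,j}$ sends $g$ either to $g(\{i\in C_j:T_i>t\})$ for a fixed $t$, or to $\bar f_{j,g}(\Pi_j,u)$ for a fixed $u$. So it is a linear map into $L^2(X_j)$, it sends $1$ to $1$, and $0\le\mathsf{A}_{e,j}\chi_j\le1$. The signs, the events, and the maps do not depend on the structures.

By independence, $L^2(X_1,\ldots,X_r)=\bigotimes_jL^2(X_j)$. Put $\Theta_e=\pm\Pr(E_e\mid X_1,\ldots,X_r)$, so that \eqref{eq:split} equals $\sum_e\langle\Theta_e,\Phi_e\rangle$. Since $\|\Theta_e\|^2\le\Pr(E_e)$, we have $\sum_e\|\Theta_e\|\le2r\sqrt{LQ}$. Apply Lemma~\ref{le:svd} to each $\Theta_e$, with $D=\lceil36r^4LQ/\eps^2\rceil$, to get projections $\mathsf{P}_{e,j}$ that fix the constants. Define
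$$
\Lambda(g_1,\ldots,g_r)~=~\sum_e\Big\langle\Theta_e,\bigotimes_j\mathsf{P}_{e,j}\mathsf{A}_{e,j}g_j\Big\rangle.
$$
Then $\Lambda(1,\ldots,1)=r-(r-1)=1$ and $\Lambda[\phi]=\sum_e\langle\Theta_e,\mathsf{P}_{e,1}\cdots\mathsf{P}_{e,r}\Phi_e\rangle$, where each projection acts on its own factor.

Fix $e$ and omit it from the notation. As $\hpsi$ is affine in each variable, $\Phi=1\otimes G_j+(\mathsf{A}_j\chi_j)\otimes G_j'$, where $G_j$ and $G_j'$ are functions of $(X_i)_{i\ne j}$ and $|G_j'|\le1$. Since $\mathsf{P}_j1=1$, we obtain
$$
\Phi-\mathsf{P}_1\cdots\mathsf{P}_r\Phi~=~\sum_{j=1}^r(\mathsf{A}_j\chi_j-\mathsf{P}_j\mathsf{A}_j\chi_j)\otimes\mathsf{P}_1\cdots\mathsf{P}_{j-1}G_j'.
$$
By Lemma~\ref{le:svd}, the inner product of each summand with $\Theta$ is at most $D^{-1/2}\|\Theta\|$ in absolute value. Therefore $\Lambda[\phi]$ differs from \eqref{eq:split} by at most $2r^2\sqrt{LQ/D}\le\eps/3$. Lemma~\ref{le:form} now gives a decomposition with error $\eps$ and lengths at most $2rLQD+1=O(r^{13}\eps^{-8})$.
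\end{proof}

We close this section with lower bounds. They show that the length in Theorem~\ref{thm:main}(i) has the right order in $\kappa$ and the right power of $\eps$, and that the factor $n+1$ is needed for global decompositions.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ such that the following assertions hold for $0<\eps\le1/200$.
\begin{enumerate}
\item[(a)] For all integers $K\ge1$ and $n\ge64\log_2(K/\eps)$, there are a partition into two blocks, a distribution with $\kappa=K$, and a level at which every decomposition with error $\eps$ has $d_1\ge c_1K/\eps^2$.
\item[(b)] For every $n\ge64\log_2(1/\eps)$, there are a partition into two blocks and a distribution with $\kappa=1$ for which every global decomposition with error $\eps$ has $d_1\ge c_1n/\eps^2$. For $\eps=1/200$ the modules can be taken independent.
\item[(c)] For every even $r\ge4$ and $n=2r-2$, there are a partition into $r$ blocks, a distribution with $\kappa=1$, and a level at which every decomposition with error $1/200$ has $d_1\ge2^{r/2-2}$.
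\end{enumerate}
\end{theorem}

\begin{proof}
The three examples come from one construction. Let $M$ be the largest power of two with $M\le(200\eps)^{-2}$. Then $M>(200\eps)^{-2}/2$ and $21\eps\sqrt M<1/8$. Take positive integers $K,m,b$, put $N=mM$, and suppose that $2^b\ge KN$ and $4b+2m\le n$. Let $H$ be an $N\times N$ matrix with entries $\pm1$, whose rows are indexed by $x\in[N]$ and whose columns are indexed by $(s,y)\in[m]\times[M]$.

Each of the blocks $C_1,C_2$ has $2b$ \emph{code components} and $m$ \emph{clock components}, and any remaining components are put in $C_1$. Since $\binom{2b}{b}\ge2^b$, we can assign distinct $b$-sets of code components of $C_1$ to the labels $(z,x)\in[K]\times[N]$. We do the same in $C_2$ for the labels $(z,y)\in[K]\times[M]$. Choose $(Z,X,Y)$ uniformly in $[K]\times[N]\times[M]$, and let the components fail as follows, using the order of their indices within each group.
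\begin{itemize}
\item The code components of $C_1$ outside the set assigned to $(Z,X)$ fail at times $1,\ldots,b$. Those of $C_2$ outside the set assigned to $(Z,Y)$ fail at times $b+1,\ldots,2b$.
\item The $s$-th clock component of $C_2$ fails at time $2b+s$, and that of $C_1$ at time $2b+s-H(X,(s,Y))/3$.
\item The other components of $C_1$, and then those of $C_2$, fail at the integer times that follow $2b+m$.
\end{itemize}
The orders $\Pi_1$ and $\Pi_2$ are injective functions of $(Z,X)$ and $(Z,Y)$, respectively. Hence $\kappa=K$. If $K=M=1$, then the lifetimes in $C_2$ are deterministic and the modules are independent.

For $f\colon[K]\times[N]\to\{0,1\}$ define a structure $\chi^f$ on $C_1$ as follows. Its value is $1$ if more than $b$ code components work, it is $f(z,x)$ if the working code components form the set assigned to $(z,x)$, and it is $0$ otherwise. Define $\chi^g$ on $C_2$ in the same way for $g\colon[K]\times[M]\to\{0,1\}$, and let $\chi^{g,s}$ be the series connection of $\chi^g$ with the $s$-th clock component of $C_2$. These structures are semicoherent, and they are affine functions of $f$ or $g$.

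Consider the level $k_s=n-2b-2s+1$, reached after the first failure of an $s$-th clock component. For the series systems $\chi^f\chi^g$ and $\chi^f\chi^{g,s}$, the values of $\oP_{n-k_s}$ are
$$
\E\big[f(Z,X)g(Z,Y)\big]\quad\text{and}\quad\tfrac12\,\E\big[f(Z,X)g(Z,Y)\big(1+H(X,(s,Y))\big)\big].
$$
Twice the second minus the first equals $f^{\top}G_sg/(KNM)$, where $G_s$ has the entry $\uno_{\{z=z'\}}H(x,(s,y))$ in row $(z,x)$ and column $(z',y)$. A decomposition at level $k_s$ approximates this number to within $3\eps$ by an expression
\begin{equation}\label{eq:biaff}
\sum_{l=1}^{d_1}R^1_l(f)\,\Gamma_{s,l}(g),
\end{equation}
in which $R^1_l$ and $\Gamma_{s,l}$ are affine. Let $u_l^{\top}f$ and $v_{s,l}^{\top}g$ be their linear parts, and put $L_s=\sum_lu_lv_{s,l}^{\top}$. A sign vector is a difference of two Boolean vectors. Taking such differences in both arguments removes the constant terms and gives
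$$
|f^{\top}(G_s-L_s)g|~\le~12\eps KNM
$$
for all sign vectors $f$ and $g$. Maximize over $f$ and average over $g$. Khintchine's inequality, $\E|\sum_ia_ig_i|\ge\|a\|_2/\sqrt3$ for independent uniform signs $g_i$, then yields
\begin{equation}\label{eq:rows}
\sum_{z,x}\big\|\text{row $(z,x)$ of }G_s-L_s\big\|_2~\le~21\eps KNM~<~\tfrac18KN\sqrt M.
\end{equation}

(a) Take $m=1$ and $b=\lfloor\log_2(2KM)\rfloor\le2\log_2(K/\eps)$, so that $4b+2\le n$. Let $H$ be a Hadamard matrix of order $N=M$. The rows of $M^{-1/2}G_1$ form an orthonormal basis of $\R^{KM}$. Their distances to the row space of $L_1$ are at most $1$, and the squares of these distances sum to $KM-\operatorname{rank}L_1$. So the left-hand side of \eqref{eq:rows} is at least $\sqrt M(KM-d_1)$, and $d_1\ge\frac78KM$.

(b) Take $K=1$, $m=64\lfloor n/256\rfloor$, and $b=\lfloor\log_2(2N)\rfloor$. Since $n\ge256$, we have $n/8\le m\le n/4$ and $4b\le4\log_2n+8\log_2(1/\eps)\le n/4$, so the construction applies.

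We choose $H$ by the familiar method of counting sign patterns of low-rank matrices (see \cite{AFR85}). Warren's theorem \cite{War68} states that $t$ real polynomials of degree at most $2$ in $v\le t$ variables take at most $(8et/v)^v$ sign patterns in $\{\pm1\}^t$. A matrix of order $N$ and rank at most $N/64$ is a product of two matrices with $v=N^2/32$ entries in all. Thus those without zero entries have at most $(256e)^{N^2/32}<2^{0.3N^2}$ sign patterns. At most $(8e)^{N^2/8}<2^{0.6N^2}$ sign matrices differ from a given one in $N^2/8$ places or fewer. Hence some $H$ differs from each of these patterns in more than $N^2/8$ places. Zero entries can be removed by a small perturbation of the two factors, so
$$
\sum_{x,s,y}|H(x,(s,y))-L(x,(s,y))|~\ge~N^2/8\qquad\text{whenever }\operatorname{rank}L\le N/64.
$$

In a global decomposition the vectors $u_l$ do not depend on $s$, so $L=(L_1\,\cdots\,L_m)$ has rank at most $d_1$. By \eqref{eq:rows} and the Cauchy--Schwarz inequality, the sum above is less than $m\sqrt M\cdot\frac18N\sqrt M=N^2/8$ for this $L$. Therefore $d_1>N/64\ge nM/512$.

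(c) Take $\eps=1/200$, $m=M=1$, $H=(1)$, $b=r/2-1$, and $K=2^b$. Split $C_2$ into its $r-1$ singletons. For the new partition only $\Pi_1$ is random, so $\kappa=1$. The systems $\chi^f\chi^g$ and $\chi^f\chi^{g,1}$ still have the form \eqref{eq:mod}, with the second factor now part of $\psi$. As $\hpsi$ is linear in $\psi$, a decomposition still gives an expression \eqref{eq:biaff}. The argument for (a) yields $d_1\ge\frac78K\ge2^{r/2-2}$.
\end{proof}

\section{Applications and interpretations}

We first compare exact and approximate decompositions for independent modules. We then describe some dependent models with $\kappa=1$.

\subsection{Applications to independent modules}

Independence alone gives no saving in exact decompositions. In the following standard model, an exact generalized signature is equivalent to the full truth table of the module.

\begin{proposition}\label{prop:exp}
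Let the lifetimes be independent and exponential, with rates $\lambda_1,\ldots,\lambda_n$ that are algebraically independent over $\mathbb{Q}$, as almost all rates are. If $n_j<n/2$, then $\varrho_j=2^{n_j}$. If moreover $n_j\ge2$, then $q$ is not $\mathcal{C}$-decomposable.
\end{proposition}

\begin{proof}
Put $\lambda(U)=\sum_{i\in U}\lambda_i$. For $A\ne\varnothing$ we have (cf.\ \cite{MarMat11})
\begin{equation}\label{eq:exp}
q(A)=\int_0^\infty\lambda(A)e^{-\lambda(A)t}\prod_{i\notin A}(1-e^{-\lambda_it})\,dt=\lambda(A)\sum_{U\supseteq A}\frac{(-1)^{|U\setminus A|}}{\lambda(U)}\,.
\end{equation}
The matrix $Q_{j,0}$ has rank $1$, so fix $1\le a\le n_j$. Choose an injection $i\mapsto i'$ of $C_j$ into $C\setminus C_j$, and a component $*$ outside $C_j\cup C_j'$. Consider the square submatrix $(q(A\cup B'))$ of $Q_{j,a}$, where $A$ and $B$ range over the $a$-subsets of $C_j$. Its determinant is a rational function of the rates with rational coefficients. It suffices to show that this function is not identically zero, and for this purpose we may use negative rates.

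Put $\lambda_{i'}=-\lambda_i-1$ for $i\in C_j$ and $\lambda_*=a+\eta$. Choose the other rates so that, together with $1$, they are linearly independent over $\mathbb{Q}$. At $\eta=0$, a nonempty set $U$ satisfies $\lambda(U)=0$ exactly when $U=D\cup D'\cup\{*\}$ for some $a$-subset $D$ of $C_j$. For such a set we have $\lambda(U)=\eta$, and $U\supseteq A\cup B'$ holds only if $A=B=D$. Since $\lambda(A\cup A')=-a$, formula \eqref{eq:exp} shows that $\eta\,q(A\cup B')$ tends to $a\,\uno_{\{A=B\}}$ as $\eta\to0$. So the determinant is nonzero for small $\eta\ne0$.

Thus $\operatorname{rank}Q_{j,a}=\binom{n_j}{a}$ for every $a$. The last assertion follows because $\mathcal{C}$-decomposability implies $\varrho_j=n_j+1$.
\end{proof}

For the same lifetimes, Theorems~\ref{thm:main} and~\ref{thm:indep} give global lengths $O(n)$ for every fixed $r$ and $\eps>0$. These theorems rely on singular vectors and signed coefficients. At the price of longer lists, independent modules also admit an explicit formula with nonnegative coefficients, whose arguments are conditional tail signatures.

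Suppose that each $T_i$ is continuous. Choose $0=t_0<\cdots<t_L=\infty$ so that the expected number of failures in each cell $(t_{l-1},t_l]$ is $n/L$. Let $Z_i(t)$ be the number of components of $C_i$ whose lifetime exceeds $t$. For $\bfa\in\tk$, $l\in[L]$, and $j\in[r]$, define the events
$$
E_i~=~E_i(\bfa,l,j)~=~\begin{cases}(Z_i(t_l)=a_i),&i<j,\\(Z_j(t_l)\le a_j<Z_j(t_{l-1})),&i=j,\\(Z_i(t_{l-1})=a_i),&i>j.\end{cases}
$$
Let $\oP^i_{n_i-a_i}(E_i)=\Pr(\chi_i(\Pi_i[a_i])=1\mid E_i)$ be the conditional probability that module $i$ survives its first $n_i-a_i$ failures.

\begin{proposition}\label{prop:explicit}
Assume that $F$ has no ties, that each $T_i$ is continuous, and that the modules are independent. For $0\le k<n$, the number $\oP_{n-k}$ is within $rn/L$ of
$$
\sum_{\bfa\in\tk}\sum_{l=1}^L\sum_{j=1}^r\Big(\prod_{i=1}^r\Pr(E_i)\Big)\,\hpsi\big(\oP^1_{n_1-a_1}(E_1),\ldots,\oP^r_{n_r-a_r}(E_r)\big),
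$$
where the terms with a zero coefficient are omitted.
\end{proposition}

\begin{proof}
Reorder the failures within each cell by the index of their module, keeping the internal orders. The intersection $\bigcap_iE_i(\bfa,l,j)$ is the event that, in the new order, the $(n-k)$-th failure belongs to cell $l$ and module $j$ and leaves $a_i$ components of $C_i$ working for every $i$. These intersections partition the sample space. By independence and \eqref{eq:prod}, the displayed sum is the value of $\oP_{n-k}$ for the new order.

The component that is fatal to module $j$ is the same in both orders. Its rank is also the same, unless its cell contains a failure from another module. By independence, this exception has probability at most $n/L$. The ranks of these $r$ components determine the rank of the failure that is fatal to the system. So the latter is unchanged with probability at least $1-rn/L$.
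\end{proof}

\subsection{On the independence of the internal failure orders}

The condition $\kappa=1$ says nothing about how the failures of different modules are interleaved. It is thus weaker than the riffled independence of Huang and Guestrin \cite{HuaGue10}, in which the interleaving is also independent of the internal orders. Riffled independence gives $q=q^\circ$, and it is the model for the second law in the proof of Theorem~\ref{thm:main}(ii).

Besides independent modules, $\kappa=1$ holds whenever $F$ is invariant under the permutations within each block, because $\Pi$ is then uniform. It also holds in some models that have neither independence nor symmetry.

\begin{example}
Let $T_i^0$ be baseline lifetimes, without ties, for which the modules are independent. Let $A_j(t)$ be the wear accumulated by module $j$ up to time $t$, where $A_j$ is a random increasing bijection of $[0,\infty)$. A component $i\in C_j$ fails when the wear reaches $T_i^0$, so that $T_i=A_j^{-1}(T_i^0)$. The wear may depend on a common environment and on all past failures in the system, as when the modules share a load. It does not affect the internal orders. Hence, provided the $T_i$ have no ties, Theorem~\ref{thm:main} applies with $\kappa=1$.
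\end{example}

Some control of the dependence is needed for short summaries. Indeed, Theorem~\ref{thm:lower}(a), with $\eps=1/200$ and $K=\lfloor2^{n/64}/200\rfloor$ for large $n$, gives two modules that require a length exponential in $n$ for a single coordinate.

\section{Conclusion}

The modular decomposition of \cite{MMS} extends to every lifetime distribution without ties once module signatures are replaced by generalized signatures. The cost of an exact formula is given by the ranks in Theorem~\ref{thm:exact}, and it can be exponential for independent lifetimes. With a fixed additive error on the tail signature, the cost per coordinate is bounded in terms of $r$ and $\kappa$ alone (Theorem~\ref{thm:main}), and it is polynomial in $r$ for independent modules (Theorem~\ref{thm:indep}). The two approximation theorems bound the amount of information needed from each module. They do not bound the time needed to find the state distributions and the coefficients.

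Three quantitative questions are left open. The first is the exact power of $\log(1/\eps)$ between Theorems~\ref{thm:main} and~\ref{thm:lower}. The second is whether global decompositions require the product $n\kappa$, since we have shown only that each factor is needed separately. The third is the best exponents in Theorem~\ref{thm:indep}, which we have not tried to optimize.

\end{document}
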